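# The Value of Feedback in Decentralized Estimation under Randomly Observed Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors observe a scalar parameter in $[0,1]$ through i.i.d. fading gains and Gaussian noise. Each sensor sees only its own gain, and the sensors report to a fusion center over noiseless links with a total entropy of $R$ nats. This is a quadratic CEO problem. Without fading, the mean squared error (MSE) decays as $1/R$ with or without feedback. We prove that under Rayleigh, Rician or Nakagami fading, with $K\ge R\ge1$ sensors and $j$ rounds separated by feedback, the minimum MSE is within constant factors of
$$\frac{1}{R\,\min\{R^{\,1-2^{1-j}},\ \log(2K/R)\}},$$
uniformly in $R$, $K$ and $j$. With unlimited sensors, every round therefore raises the exponent, from $R^{-1}$ through $R^{-3/2}$ and $R^{-7/4}$ toward $R^{-2}$. With finitely many sensors there is a logarithmic diversity gain, which no scheme without feedback can collect. For Rayleigh fading we find the exact constant when the logarithm diverges and is of smaller order than the other term in the minimum. For unlimited sensors and any fixed number of rounds, we also determine the order of the MSE for every fading law whose power gain has an exponential moment. That condition is necessary and sufficient for the $1/R$ law without feedback. The optimal orders are attained by one-bit level-triggered messages, and the converses cover all interactive block codes.

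## I. Introduction

When a sensor observes a parameter through a fading channel, its Fisher information is random and known only locally. Yılmaz and Wang [1] studied this situation and proposed that each sensor send one bit whenever a local statistic crosses a level; see also [2], [3]. They found the communication that is *sufficient* for particular schemes to be asymptotically optimal. We ask how much communication is *necessary* for a given accuracy, over all schemes, and whether the randomness of the Fisher information changes the answer.

The standard formulation of this question for a large network is the CEO problem [4]. In the Gaussian case the MSE decays as $1/R$ in the sum rate $R$ [5], [6]. Seo and Varshney [7] obtain the same decay for a class of regular non-Gaussian models, and faster decay has been reported for non-regular models such as uniform noise [7], [8]. These works do not allow feedback. Barnes and Özgür [9] showed that if the score is sub-Gaussian, then no interactive protocol beats the order $1/R$. In particular, feedback does not change the order when the gains are constant or bounded.

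The Rayleigh fading model is smooth and has finite Fisher information, but its score is only sub-exponential. We show that its behavior is quite different. Without feedback the order is still $1/R$, however many sensors are available. Each round of feedback then improves the order, up to a limit set by the number of sensors. Theorem 4 gives matching bounds jointly in the rate, the number of sensors and the number of rounds. Theorem 5 gives the exact constant of the resulting diversity gain, an estimation counterpart of multiuser diversity [10]. For a general fading law with an exponential moment, Theorem 2 shows that one round turns an inverse MSE of $J$ into one of order $RJ/\Lambda(J)$. Here $\Lambda$ is the Laplace exponent of the conditional Cramér–Rao bound of a single sensor.

Several ingredients have precedents. Barnes, Han and Özgür [11] bounded the Fisher information of a $k$-bit message by $O(k^2)$ for sub-exponential scores. Hadar and Shayevitz [12] estimated correlations by sending the index of an extreme sample, and exhibited non-Gaussian families where this beats $1/k$. Our estimators combine this use of rare events with censoring [13] and with quantization of the score [14].

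The main new tool is on the converse side. The bounds in [9], [11] hold at each parameter value separately. They are unchanged if the sensors are told that value, so they cannot distinguish different numbers of rounds. We prove an inequality that is integrated over the parameter (Lemma 3), and apply it on successively finer scales.

Interaction is known to help in one-bit mean estimation at the level of constants [15], in sparse high-dimensional estimation [16], and in two-party nonparametric estimation [17]. We know of no earlier scalar regular model in which every additional round improves the exponent of the MSE in the rate. The sequence $2-2^{1-j}$ also occurs in batched bandit problems [18].

Logarithms are natural unless a base is shown. We write $a\wedge b=\min\{a,b\}$, and $Q$ is the standard Gaussian tail function. The positive constants $c,C$ depend only on the observation model unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$.

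Section II formulates the problem and Section III describes the estimators. Section IV states the lower bounds and the main theorems, and Section V concludes. Proofs are in the appendices.

## II. Problem Formulation and Background

Sensor $k\in\{1,\dots,K\}$ observes a complex gain $h^k$ and
$$y^k=xh^k+w^k,\qquad w^k\sim\mathcal N_c(0,\sigma^2),$$
where $x\in[0,1]$. The gains are i.i.d. with a known law, and all gains and noises are independent. As in [1], a sufficient statistic is $Y^k=(U^k,V^k)$, where $U^k=2|h^k|^2/\sigma^2$ is the observed Fisher information and $V^k=2\Re((h^k)^*y^k)/\sigma^2$. Dropping the index, we have
$$V\mid U\sim\mathcal N(xU,U),\qquad\text{with score } S=V-xU. \tag{1}$$
A fixed block of samples per sensor also leads to (1), with $U$ and $V$ summed over the block. We always assume (A1), and state when (A2) or the stronger (A3) is used.

- **(A1)** $0<U<\infty$ almost surely.
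- **(A2)** $\mathsf E e^{\lambda U}<\infty$ for some $\lambda>0$.
- **(A3)** $-\log\mathsf P(U\ge u)\asymp u$ as $u\to\infty$.

Rayleigh, Rician and Nakagami fading satisfy (A3). Define
$$\Lambda(J)=-\log \mathsf E\,e^{-J/U},\qquad g(J)=J/\Lambda(J). \tag{2}$$
The function $\Lambda$ is increasing and concave with $\Lambda(0)=0$. Hence $g$ is nondecreasing, and $g(aJ)\le a\,g(J)$ for $a\ge1$.

**Protocols.** Let the parameter $X$ be uniform on $[0,1]$, and let $\Pi_0$ be independent public randomness. In round $i=1,\dots,j$, each sensor $k$ sends a message $M_i^k$ from a countable alphabet. The message may depend on $Y^k$, on private randomness and on $\Pi_{i-1}$. The fusion center (FC) then broadcasts $\Pi_i=(\Pi_{i-1},M_i^1,\dots,M_i^K)$. Its final estimate $\hat x\in[0,1]$ is a function of $\Pi_j$. Thus $j=1$ means no feedback. The rate constraint is
$$\sum_{i=1}^j\sum_{k=1}^K H(M_i^k\mid\Pi_{i-1})\le R. \tag{3}$$
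Let $D_j(R,K)$ be the infimum of $\mathsf E(\hat x-X)^2$ under (3). The value $\infty$ for $K$ or $j$ denotes the infimum over finite values.

This formulation differs from [1] in two ways. Silence is a message, so identifying the active sensors is paid for. Also, accuracy is measured by the unconditional MSE for a fixed set of observations.

**Smooth models.** Our lower bounds apply beyond (1). Call a model *smooth* if the $Y^k$ are i.i.d. given $x$, with a density $p_x(y)>0$ such that:

- $\log p_x(y)$ is twice continuously differentiable in $x\in[0,1]$;
- the score $S=\partial_x\log p_x$ has $\sup_x\mathsf E_xS^2<\infty$;
- $\partial_xS\ge-U(y)$ for some function $U\ge0$.

Model (1) is smooth when $\mathsf EU<\infty$, with $p_x=\exp(xV-x^2U/2)$.

For a function $f(y)\in[0,1]$ that is not almost everywhere zero, put
$$F(x)=\mathsf E_xf,\qquad m(x)=\frac{\mathsf E_x[Sf]}{F(x)},\qquad \kappa(x)=\mathsf E_x\Big[\frac{f}{F(x)}\log\frac{f}{F(x)}\Big]. \tag{4}$$
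The function $F$ is positive. By Fubini's theorem it is Lipschitz, and for almost every $x$ we have $F'=Fm$ and $\mathsf E_xS=0$.

We use the standard product structure of protocols [9], [11], [19]. Given $\Pi_0$ and the observations, a transcript $\tau$ of $i$ rounds has probability $\prod_k f_{k,\tau}(Y^k)$. The factor $f_{k,\tau}$ depends on round $i$ only through the message of sensor $k$. Let $m_i^k$ and $\kappa_i^k$ be the quantities (4) for $f_{k,\Pi_i}$, evaluated at $X$. The sensors remain independent given $(X,\Pi_i)$, which yields three facts.

- **(F1)** The likelihood of $\tau$ is $P_\tau(x)=\prod_kF_{k,\tau}(x)$, and its score is $\Sigma_i=\sum_km_i^k$.
- **(F2)** $\sum_k\mathsf E\kappa_i^k=I(Y^1,\dots,Y^K;\Pi_i\mid X,\Pi_0)\le R$.
- **(F3)** $m_i^k=\mathsf E[S^k\mid X,\Pi_i]$. Given $(X,\Pi_{i-1})$, the increments $m_i^k-m_{i-1}^k$ are centered and independent across $k$. Hence $\mathsf E\Sigma_j^2=\sum_k\mathsf E(m_j^k)^2$.

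Sums over transcripts are understood to include an average over $\Pi_0$.

**Block codes.** In the classical CEO problem, $n$ independent copies of the model are encoded jointly, and rate and MSE are divided by $n$. All our bounds on $D_j$ hold in that setting too.

For the upper bounds, apply our schemes to each copy and compress the messages losslessly. The lower bounds use (3) only through (F2). Given a block code, place $X$ at a public uniform position, make the other $n-1$ parameters public, and let each sensor simulate its other observations privately. This one-parameter protocol has the normalized MSE of the code. It satisfies (F2), because mutual information is superadditive over conditionally independent inputs.

## III. Decentralized Estimators

We say that an estimate $\hat x\in[0,1]$ has *precision* $J$ if
$$\mathsf P_x(|\hat x-x|\ge t)\le2e^{-Jt^2}\quad\text{for all }x\in[0,1],\ t>0.$$
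Its MSE is then at most $2/J$ for every $x$. In the schemes below, each round uses new sensors and the FC feeds back only its current estimate. We assume (A2) in this section.

### A. The First Round

Each of $n$ sensors sends the sign of $V$. The probability of a positive sign is $\mathsf E\,Q(-x\sqrt U)$. Its derivative on $[0,1]$ is at least $\mathsf E[\sqrt U e^{-U/2}]/\sqrt{2\pi}>0$. The FC projects the empirical frequency onto the range of this function and inverts it. By Hoeffding's inequality, the result has precision $cn$. Thus any precision $J\ge1$ is reached with rate $CJ$ and $CJ$ sensors.

### B. Level-Triggered Rounds

Let $\hat x$ be the current estimate and let $\Delta=x-\hat x\in[-1,1]$. Each of $K'$ sensors sends $+1$ with probability $p(\Delta)$, sends $-1$ with probability $p(-\Delta)$, and is otherwise silent. Here $p$ is an increasing function determined by the local rule. Put
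$$n=K'p(0),\qquad\psi(\Delta)=K'\big(p(\Delta)-p(-\Delta)\big).$$
Let $Z$ be the sum of the messages. The FC projects $Z$ onto the range of $\psi$ and applies $\psi^{-1}$ to obtain $\hat\Delta$. The new estimate is the projection of $\hat x+\hat\Delta$ onto $[0,1]$.

**Lemma 1.** *Suppose that $p(0)\le1/4$ and $0<\alpha\le(\log p)'\le\alpha'$ on $[-1,1]$. Then, for every value of $\Delta$,*
$$\mathsf P(|\hat\Delta-\Delta|\ge t\mid\Delta)\le2e^{-n\alpha^2t^2/32}.$$
*The rate of the round is at most $2n\,\mathsf E[e^{\alpha'|\Delta|}]\log(1/p(0))+4n$.*

*Proof:* See Appendix A.

The error bound holds even if the earlier estimate is poor. The earlier estimate is needed only to control the rate.

We now give the local rule when $\hat x$ has precision $J\ge1$. Set
$$z^2=\Lambda(J)+2\sqrt J,\qquad u=J/z^2.$$
A sensor with $U<u$ is silent. A sensor with $U\ge u$ adds independent $\mathcal N(0,u-u^2/U)$ noise to $uV/U$, obtaining $\tilde V\sim\mathcal N(xu,u)$. It sends the sign of $\tilde V-\hat xu$ if $|\tilde V-\hat xu|>\sqrt J$. Therefore
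$$p(\Delta)=\mathsf P(U\ge u)\,Q(z-\sqrt u\,\Delta). \tag{5}$$

**Lemma 2.** *Assume (A2), and let $1\le J\le J'$. One such round turns precision $J$ into precision $J'$. It uses rate at most $CJ'/g(J)$ and at most $C(J'/J)e^{C\Lambda(J)}$ sensors.*

*Proof:* See Appendix B.

## IV. Performance Analysis

### A. Lower Bounds for Smooth Models

Consider a smooth model. Let $G:[1,\infty)\to[1,\infty)$ be nondecreasing, with $G(J)/J$ nonincreasing, and suppose that
$$\mathsf E_x\Big[S^2\exp\Big(\frac{U+(S^2\wedge J)}{G(J)}\Big)\Big]\le B\quad\text{for all }x\in[0,1],\ J\ge1. \tag{6}$$
Roughly, $G(J)$ is the sub-Gaussian variance of the score after clipping at $\sqrt J$.

**Lemma 3.** *Assume (6), and let $s\ge1$. Let $I\subseteq[0,1]$ be a closed interval, and let $\chi:I\to[0,1]$ be $s$-Lipschitz and zero at both endpoints. Then, for every $f$ as in (4),*
$$\int_I\chi^2Fm^2\,dx\le C\,G(s^2)\int_IF\kappa\,dx,$$
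*where $C$ depends only on $B$.*

*Proof:* See Appendix C.

The left side is the Fisher information contributed by one message value, and $\int F\kappa$ is its contribution to the rate. A message with a very large score at $x$ becomes much more probable at nearby parameter values, where it consumes rate. Lemma 3 shows that scores above the inverse of the current uncertainty bring no further gain. Iterating it gives the next result.

**Theorem 1.** *Consider a smooth model satisfying (6). There is a constant $C$, depending only on $B$, with the following property. For $j<\infty$, put $n_0=1$ and*
$$n_i=C\,16^{\,j-i}\big(n_{i-1}+R\,G(n_{i-1})\big),\qquad i=1,\dots,j. \tag{7}$$
*Then $D_j(R,\infty)\ge1/(24e\,n_j)$.*

*Proof:* See Appendix D.

We also need two bounds that do not depend on the number of rounds.

**Lemma 4.** *Consider a smooth model with $\sup_x\mathsf E_xe^{|S|/b}<\infty$ for some $b>0$, and let $R\ge1$.*

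*(i) $D_\infty(R,\infty)\ge c/R^2$.*

*(ii) Let $R\le K<\infty$ and $L=\log(2K/R)$. Then $D_\infty(R,K)\ge c/(RL)$. Moreover, $D_\infty(R,K)\ge(1-o(1))/(b^2RL)$ as $L\to\infty$.*

*Proof:* See Appendix E.

### B. General Fading Laws

From here on the model is (1).

**Theorem 2.** *Assume (A2). Put $J_0=1$ and*
$$J_i=\frac{R\,J_{i-1}}{\Lambda(J_{i-1})}.$$
*For each fixed $j$, we have $D_j(R,\infty)\asymp1/J_j$ as $R\to\infty$. The constants depend on $j$ and on the law of $U$.*

**Corollary 1.** *Assume (A2), and let $R\to\infty$.*

*(i) $D_1(R,\infty)\asymp1/R$.*

*(ii) $R\,D_2(R,\infty)\to0$ if and only if $U$ is unbounded.*

*(iii) If $-\log\mathsf P(U\ge u)\asymp u^a$ as $u\to\infty$, with $a\ge1$, then for each fixed $j$,*
$$D_j(R,\infty)\asymp R^{-(1+1/a)(1-(1+a)^{-j})}.$$

*Proof:* Both results are proved in Appendix F.

Assumption (A2) is exactly the boundary of the $1/R$ law without feedback.

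**Theorem 3.** *If (A2) fails, then $R\,D_1(R,\infty)\to0$ as $R\to\infty$.*

*Proof:* See Appendix G.

### C. Rayleigh, Rician and Nakagami Fading

For the usual fading laws we obtain bounds that are uniform in all three resources.

**Theorem 4.** *Assume (A3). For all $1\le j\le\infty$ and $1\le R\le K\le\infty$ with $R$ finite,*
$$D_j(R,K)\asymp\frac{1}{R\,\min\{R^{\,1-2^{1-j}},\ \log(2K/R)\}}.$$
*The constants depend only on the law of $U$.*

*Proof:* See Appendix H.

**Table I.** Orders given by Theorem 4 when enough sensors are available.

| Rounds $j$ | MSE at rate $R$ | Rate for MSE $1/\mathcal I$ | $\log(2K/R)$ needed |
|---|---|---|---|
| 1 | $R^{-1}$ | $\mathcal I$ | $1$ |
| 2 | $R^{-3/2}$ | $\mathcal I^{2/3}$ | $R^{1/2}$ |
| 3 | $R^{-7/4}$ | $\mathcal I^{4/7}$ | $R^{3/4}$ |
| $\infty$ | $R^{-2}$ | $\mathcal I^{1/2}$ | $R$ |

With unlimited sensors, the order $R^{-2}$ is reached if and only if $j\ge\log_2\log R-O(1)$. The last column shows that the polynomial gains require very large networks. In smaller networks the gain is the factor $\log(2K/R)$. A single feedback step collects it whenever $\log(2K/R)\le\sqrt R$, whereas without feedback additional sensors change only constants.

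For Rayleigh fading we can evaluate this gain exactly.

**Theorem 5.** *Assume Rayleigh fading, and let $\mathrm{SNR}=\mathsf E|h|^2/\sigma^2$. Fix $2\le j<\infty$. Let $R\to\infty$ and $K/R\to\infty$, with $\log(K/R)=o(R^{\,1-2^{1-j}})$. Then*
$$D_j(R,K)=\frac{1+o(1)}{\mathrm{SNR}\cdot R\,\log(K/R)}.$$

*Proof:* See Appendix I.

In the last round of the optimal scheme, a sensor sends the sign of $V-\hat xU$ when its magnitude exceeds a fixed level. In this regime, a one-bit level-triggered rule is therefore asymptotically optimal, including the constant, among all interactive block codes.

For comparison, a constant gain with the same SNR has MSE at least $(1-o(1))/(4\,\mathrm{SNR}\cdot R)$ under any interaction, by [9, Cor. 2] and (13) below. Random Fisher information thus lowers the MSE by a factor of at least $(\tfrac14-o(1))\log(K/R)$.

## V. Conclusion

We have determined how accuracy depends on rate and feedback when the Fisher information is random, locally observed and exponentially integrable. Without feedback, the randomness leaves the $1/R$ law intact. With feedback and enough sensors it is a resource, and under the usual fading laws each round improves the exponent. The dependence on the number of rounds remains open for heavier tails such as log-normal shadowing, as do the exact constants outside the regime of Theorem 5.

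## Appendix A: Proof of Lemma 1

Let $\nu(\Delta)=K'(p(\Delta)+p(-\Delta))$. For the upper tail we may assume $\Delta+t\le1$. Put $a=\alpha t/2$ and $\bar\nu=\nu(\Delta)+\nu(\Delta+t)$.

One of $|\Delta|$ and $|\Delta+t|$ is at least $t/2$, so $\bar\nu\ge ne^a$. The ratios $p(\Delta+t)/p(\Delta)$ and $p(-\Delta)/p(-\Delta-t)$ are at least $e^{2a}$, so
$$\psi(\Delta+t)-\psi(\Delta)\ge\bar\nu\tanh a.$$

For $0\le\theta\le1$, the inequality $e^v\le1+v+v^2$ on $[-1,1]$ gives $\mathsf E[e^{\theta(Z-\psi(\Delta))}\mid\Delta]\le e^{\theta^2\bar\nu}$. The event $\hat\Delta\ge\Delta+t$ implies $Z\ge\psi(\Delta+t)$. Taking $\theta=\frac12\tanh a$ bounds its probability by
$$\exp\big(-\tfrac n4e^a\tanh^2a\big)\le e^{-na^2/8}.$$
Here we used $\tanh a\ge a/(1+a)$ and $e^a\ge(1+a)^2/2$. The lower tail is symmetric.

The entropy of one message is at most its cross-entropy with the law $(p(0),p(0),1-2p(0))$. This is at most $\mathsf E[p(\Delta)+p(-\Delta)]\log(1/p(0))+4p(0)$. The rate bound follows from $p(\pm\Delta)\le p(0)e^{\alpha'|\Delta|}$. ∎

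## Appendix B: Proof of Lemma 2

Since $J/U+\lambda U\ge2\sqrt{\lambda J}$, we have $\Lambda(J)\ge2\sqrt{\lambda J}-\log\mathsf Ee^{\lambda U}$. Together with $\Lambda(J)\ge\Lambda(1)>0$, this gives $\Lambda(J)\ge c\sqrt J$ for $J\ge1$. Thus $2\le z^2\le C\Lambda(J)$.

We have $z\sqrt u=\sqrt J$ and $u\le\sqrt J/2\le z^2/4$. Hence $z-\sqrt u\Delta\in[z/2,3z/2]$. The Gaussian hazard rate satisfies $v\le-Q'(v)/Q(v)\le v+1$ for $v\ge0$. It follows from (5) that
$$\sqrt J/2\le(\log p)'\le3\sqrt J,\qquad p(0)\le Q(\sqrt2)<1/4.$$

Next, $e^{-\Lambda(J)}\le\mathsf P(U\ge u)+e^{-z^2}$, so $\mathsf P(U\ge u)\ge e^{-\Lambda(J)}/2$. Therefore $\log(1/p(0))\le C\Lambda(J)$.

Take $K'=\lceil128J'/(Jp(0))\rceil$, so that $128J'/J\le n\le129J'/J$. Lemma 1 gives precision $J'$. Precision $J$ implies $\mathsf Ee^{3\sqrt J|\Delta|}\le C$. Hence the rate is at most $Cn\Lambda(J)\le CJ'/g(J)$. The bound on $K'=n/p(0)$ follows as well. ∎

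## Appendix C: Proof of Lemma 3

We split the likelihood ratio into a moderate part and an excess. The excess is handled by integration by parts with a cutoff, as in Caccioppoli's inequality.

Write $G=G(s^2)$, $\ell=f/F(x)$ and $\varphi(v)=v\log v-v+1\ge0$, so that $\kappa=\mathsf E_x\varphi(\ell)$. Define
$$T=\frac{U+(S^2\wedge s^2)}{G},\quad A=e^{2+T},\quad\rho=(\ell-A)_+,\quad\beta=\operatorname{sign}(S)\,(|S|-s)_+.$$
By (6), $\mathsf E_x[S^2A]\le B_1:=e^2B$. On $\{\ell>A\}$ we have $\varphi(\ell)\ge\ell(1+T)$, so
$$\mathsf E_x[(1+T)\,\ell\,\mathbf 1_{\{\ell>A\}}]\le\kappa. \tag{8}$$

*Step 1: a bound at fixed $x$.* Since $\varphi''(v)=1/v$, we have $((\ell\wedge A)-1)^2\le2A\varphi(\ell)$. By Cauchy–Schwarz,
$$\big(\mathsf E_x[S((\ell\wedge A)-1)]\big)^2\le2B_1\kappa.$$
Put $\Xi=\mathsf E_x[\beta^2\rho]$. We have $\mathsf E_x\rho\le1$ and $S^2\le2(S^2\wedge s^2)+2\beta^2$. With (8), these give
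$$(\mathsf E_x[S\rho])^2\le\mathsf E_x[S^2\rho]\le2G\kappa+2\Xi.$$
For almost every $x$ we have $m=\mathsf E_x[S((\ell\wedge A)-1)]+\mathsf E_x[S\rho]$. Hence
$$m^2\le4(B_1+G)\kappa+4\Xi. \tag{9}$$

*Step 2: integration by parts.* Fix $y$, and put $A_*=\exp(2+(U(y)+s^2)/G)$. This number does not depend on $x$, and it equals $A$ wherever $|S|>s$. The function
$$x\mapsto\chi^2\,\beta\,p_x(y)\,\big(f(y)-A_*F(x)\big)_+$$
is Lipschitz on $I$ and vanishes at the endpoints. Almost everywhere, its derivative is
$$p_xF\Big[2\chi\chi'\beta\rho+\chi^2(\partial_xS)\mathbf 1_{\{|S|>s\}}\rho+\chi^2\beta S\rho-\chi^2\beta Am\,\mathbf 1_{\{\ell>A\}}\Big],$$
and this derivative integrates to zero over $I$. Now use
$$\beta S\ge\beta^2,\qquad\partial_xS\ge-U,\qquad|2\chi\chi'\beta|\le\tfrac12\chi^2\beta^2+2(S^2\wedge s^2).$$
We obtain
$$\tfrac12\int_Ip_xF\chi^2\beta^2\rho\,dx\le\int_Ip_xF\Big[2GT\rho+\chi^2|m||S|A\,\mathbf 1_{\{\ell>A\}}\Big]dx.$$
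All terms are nonnegative, so we may integrate over $y$. By (8), $\mathsf E_x[T\rho]\le\kappa$. By (8) and Cauchy–Schwarz, $\mathsf E_x[|S|A\mathbf 1_{\{\ell>A\}}]\le\sqrt{B_1\kappa}$. Therefore
$$\int_I\chi^2F\,\Xi\le\int_IF\big[4G\kappa+2\chi^2|m|\sqrt{B_1\kappa}\big]. \tag{10}$$

*Step 3.* Combine (9) and (10), and use $8|m|\sqrt{B_1\kappa}\le m^2/2+32B_1\kappa$. The integral $\int_I\chi^2Fm^2$ is finite, because $Fm^2\le\mathsf E_xS^2$. Moving half of it to the left gives
$$\int_I\chi^2Fm^2\le(72B_1+40G)\int_IF\kappa.$$
Since $G\ge1$, the lemma follows. ∎

## Appendix D: Proof of Theorem 1

Partition $[0,1]$ into $N$ equal cells, and let $q_\tau(x)\ge|P_\tau'(x)/P_\tau(x)|$. Call a transcript–cell pair $(\tau,I)$ *flat* if $\int_Iq_\tau\le1$. On a flat pair, $P_\tau$ varies by at most a factor $e$. The conditional density of $X$ given such a pair therefore lies in $[N/e,eN]$.

**Lemma 5.** *(i) If the event $E$ is a union of pairs, then $\mathsf P(E,\ \text{not flat})\le(2/N)\,\mathsf E[q\mathbf 1_E]$.*

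*(ii) If the pair formed with the final transcript is flat with probability at least $1/2$, then the MSE is at least $1/(24eN^2)$.*

*Proof:* Let $\bar P=N\int_IP_\tau$. If $\int_IP_\tau q_\tau\le\bar P/2$, then $P_\tau$ oscillates by at most $\bar P/2$ on $I$. Hence $P_\tau\ge\bar P/2$ there, and the pair is flat. A pair that is not flat thus has probability $\bar P/N\le(2/N)\int_IP_\tau q_\tau$. Summing over pairs gives (i). Given a flat pair, the density bound shows that the conditional MSE is at least $1/(12eN^2)$. This gives (ii). ∎

After round $i$ we use
$$q_i=\Big(\Sigma_i^2+\sum_k(m_i^k)^2\Big)^{1/2}$$
and a partition into $N_i$ cells, where $N_i$ is a power of two chosen below. Let $E_i$ be the event that the realized pair is flat. Set $N_0=1$. Since $q_0=0$, we have $\mathsf P(E_0)=1$.

Let $\epsilon_i=2^{-(j-i)-4}$. Given $N_{i-1}$, put $s=N_{i-1}/\epsilon_i$. Let $\chi(x)$ be the minimum of $1$ and $s$ times the distance from $x$ to the nearest cell endpoint of stage $i-1$. Then $\mathsf P(\chi(X)<1)=2\epsilon_i$.

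Fix a flat pair $(\tau,I)$ of stage $i-1$ and a sensor $k$. The joint density of $(X,\Pi_{i-1},M_i^k)$ at $(x,\tau,a)$ is
$$w(x)\,F_{k,(\tau,a)}(x),\qquad w=\prod_{l\ne k}F_{l,\tau}.$$
Since $|(\log w)'|\le2q_{i-1}$, the weight $w$ varies by at most a factor $e^2$ on $I$. Lemma 3, applied to $f_{k,(\tau,a)}$, therefore remains valid with $w$ inserted on both sides, at the cost of this factor. Sum over $a$, over the flat pairs and over $k$. By (F2),
$$\mathsf E\Big[\mathbf 1_{E_{i-1}}\chi^2\sum_k(m_i^k)^2\Big]\le C\,G(s^2)R=:\Gamma^2. \tag{11}$$

The factor $\mathbf 1_{E_{i-1}}\chi^2$ is a function of $(X,\Pi_{i-1})$. Hence (F3) and (11) give
$$\mathsf E\big[\mathbf 1_{E_{i-1}}\chi^2(\Sigma_i-\Sigma_{i-1})^2\big]\le\Gamma^2.$$
Flatness and the density bound give $\mathsf E[\mathbf 1_{E_{i-1}}|\Sigma_{i-1}|]\le eN_{i-1}$. For $E=E_{i-1}\cap\{\chi(X)=1\}$, we conclude that
$$\mathsf E[q_i\mathbf 1_E]\le eN_{i-1}+2\Gamma.$$

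Let $N_i$ be the least power of two that is at least $(eN_{i-1}+2\Gamma)/\epsilon_i$. Then $s$ divides $N_i$. So, up to a null set, $E$ is a union of pairs of stage $i$. Lemma 5(i) now yields
$$\mathsf P(E_i^c)\le\mathsf P(E_{i-1}^c)+4\epsilon_i.$$
Since $\sum_i\epsilon_i\le1/8$, we have $\mathsf P(E_j)\ge1/2$.

Finally, $G(s^2)\le\epsilon_i^{-2}G(N_{i-1}^2)$, so
$$N_i^2\le C\epsilon_i^{-4}\big(N_{i-1}^2+R\,G(N_{i-1}^2)\big).$$
Because $G$ is nondecreasing, $N_i^2\le n_i$ for a suitable constant in (7). Lemma 5(ii) completes the proof. ∎

## Appendix E: Proof of Lemma 4

Expanding the exponential shows that $\log\mathsf E_xe^{\theta S}\le C\theta^2$ for $|\theta|\le1/b$. The variational formula for relative entropy then gives $\theta|m|\le\kappa+C\theta^2$ for $0<\theta\le1/b$. Taking $\theta=1/(b+\kappa^{-1/2})$, we obtain
$$|m|\le b\kappa+C\sqrt\kappa. \tag{12}$$

*(i)* Let $\Phi=\log\cosh$ and $\phi=\Phi'=\tanh$. By (12), $\Phi(m)\le m^2\wedge|m|\le C\kappa$. Hence (F2) gives
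$$\mathcal E:=\sum_k\mathsf E\Phi(m_j^k)\le CR.$$
Write $d_h(v,v')=h(v)-h(v')-h'(v')(v-v')$. Since $|\phi''|\le2\Phi''$, we have $|d_\phi|\le2d_\Phi$. In particular, $|v-\phi(v)|\le2\Phi(v)$. Since $\Phi$ is convex and $\phi$ is $1$-Lipschitz, we also have $(\phi(v)-\phi(v'))^2\le2d_\Phi(v,v')$. The martingale property in (F3) gives
$$\sum_{i,k}\mathsf E\,d_\Phi(m_i^k,m_{i-1}^k)=\mathcal E.$$

Split each increment $\phi(m_i^k)-\phi(m_{i-1}^k)$ into its conditional mean given $(X,\Pi_{i-1})$ and a centered part. The conditional mean equals that of $d_\phi(m_i^k,m_{i-1}^k)$. These means therefore have total $L^1$ norm at most $2\mathcal E$. By (F3), the centered parts are orthogonal over all pairs $(i,k)$, and their total variance is at most $2\mathcal E$. Thus
$$\mathsf E|\Sigma_j|\le2\mathcal E+\mathsf E\Big|\sum_k\phi(m_j^k)\Big|\le4\mathcal E+\sqrt{2\mathcal E}\le CR.$$
Apply Lemma 5 with $q=|\Sigma_j|$ and $N=\lceil4CR\rceil$.

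*(ii)* Fix $\epsilon>0$. Multiplying (12) by $|m|$ and using Young's inequality gives $m^2\le(1+\epsilon)b|m|\kappa+C_\epsilon\kappa$. Distinguishing whether $|m|\le(1+\epsilon)bL$, we obtain
$$m^2\le\big((1+\epsilon)^2b^2L+C_\epsilon\big)\kappa+C_\epsilon(|m|-bL)_+^2.$$
By Jensen's inequality,
$$\mathsf E(|m_j^k|-bL)_+^2\le\mathsf E(|S|-bL)_+^2\le Ce^{-L}.$$
Since $Ke^{-L}=R/2$, facts (F2) and (F3) give $\mathsf E\Sigma_j^2\le((1+\epsilon)^2b^2L+C_\epsilon)R$.

We finish with the van Trees argument [20]. Let $\omega:[0,1]\to[0,1]$ be continuously differentiable and zero at the endpoints. Integration by parts gives $\mathsf E[(\hat x-X)(\omega\Sigma_j+\omega')]=\int\omega$. Hence
$$\|\hat x-X\|_2\,\big(\|\Sigma_j\|_2+\|\omega'\|_2\big)\ge\int_0^1\omega. \tag{13}$$
A fixed choice of $\omega$ and $\epsilon$ proves the first claim. For the second, let $L\to\infty$, and then let $\int\omega\to1$ and $\epsilon\to0$. ∎

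## Appendix F: Proofs of Theorem 2 and Corollary 1

*Lower bound.* Given $U$, the score is $\mathcal N(0,U)$. For $v\le J$, concavity of $\Lambda$ gives
$$\mathsf P(S^2>v)\le\mathsf Ee^{-v/(2U)}=e^{-\Lambda(v/2)}\le e^{-v/(2g(J))}.$$
Hence $\mathsf E\exp\big((S^2\wedge J)/(4g(J))\big)\le2$. Take $G=C_0g$, where $C_0\ge16$ is large enough that $G(1)\ge\max\{1,4/\lambda\}$. Hölder's inequality with exponents $2,4,4$ bounds the left side of (6) by
$$(\mathsf ES^4)^{1/2}\,(\mathsf Ee^{\lambda U})^{1/4}\,2^{1/4}<\infty.$$
So Theorem 1 applies.

For $R\ge\Lambda(1)$, the sequence $J_i=Rg(J_{i-1})$ is nondecreasing. If $n_{i-1}\le aJ_{i-1}$ with $a\ge1$, then (7) gives
$$n_i\le C16^j(aJ_{i-1}+C_0aJ_i)\le C_jaJ_i.$$
By induction, $n_j$ is at most $J_j$ times a constant that depends on $j$.

*Upper bound.* The first round reaches precision $J_1$ with rate $CR$. By Lemma 2, round $i$ reaches precision $J_i$ with rate $CJ_i/g(J_{i-1})=CR$. The total rate is at most $aR$, where $a=Cj\ge1$. Run the scheme with $R/a$ in place of $R$. Since $g(J/a')\ge g(J)/a'$ for $a'\ge1$, this lowers $J_j$ by at most a factor $a^j$.

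*Corollary 1.* Part (i) follows from $J_1=R/\Lambda(1)$. For every $u>0$,
$$\mathsf P(U\ge u)\,e^{-J/u}\le e^{-\Lambda(J)}\le\mathsf P(U\ge u)+e^{-J/u}. \tag{14}$$
Thus $g(J)$ tends to the essential supremum of $U$. Since $J_2=Rg(J_1)$, this proves (ii). For (iii), take $u=J^{1/(1+a)}$ in (14). This gives $\Lambda(J)\asymp J^{a/(1+a)}$ for $J\ge1$, and so $J_i\asymp RJ_{i-1}^{1/(1+a)}$. Summing the geometric series of exponents finishes the proof. ∎

## Appendix G: Proof of Theorem 3

Write $\pi_u=\mathsf P(U\ge u)$. If (A2) fails, there is a sequence $u\to\infty$ along which $\log(1/\pi_u)=o(u)$. Fix such a $u\ge1$.

A sensor with $U<u$ is silent. Any other sensor sends an unbiased random rounding of $V/U$ to an adjacent point of $u^{-1/2}\mathbb Z$. A transmitted value has mean $x$ and variance at most $2/u$. Its integer index has second moment at most $u+2$, and therefore has entropy at most $\log u+C$. With $n=K\pi_u$, the rate is at most
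$$n\big(\log(e/\pi_u)+\log u+C\big).$$

The FC averages the $N$ values it receives, and outputs $0$ if $N=0$. Projecting the result onto $[0,1]$ can only help. Since $N$ is binomial, $\mathsf E[N^{-1}\mathbf 1_{\{N\ge1\}}]\le2\mathsf E[(N+1)^{-1}]\le2/n$. The MSE is thus at most $4/(un)+e^{-n}$. Letting $K\to\infty$ gives
$$\limsup_{R\to\infty}R\,D_1(R,\infty)\le\frac{4\big(\log(e/\pi_u)+\log u+C\big)}{u}.$$
The right side tends to zero along the chosen sequence. ∎

## Appendix H: Proof of Theorem 4

By (A3) and (14), $\Lambda(J)\asymp g(J)\asymp\sqrt J$ for $J\ge1$. Also, $\mathsf Ee^{\theta S}=\mathsf Ee^{\theta^2U/2}$ is finite for small $|\theta|$, so Lemma 4 applies. Write $L=\log(2K/R)$.

*Lower bound.* Lemma 4(ii) gives $D_j\ge c/(RL)$. It remains to show that $D_j\ge cR^{-(2-2^{1-j})}$, with $c$ independent of $j$.

For some $C_1\ge1$, the sequence (7) satisfies
$$n_i\le C_116^{\,j-i}\big(n_{i-1}+R\sqrt{n_{i-1}}\big).$$
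Put $C_2=(32C_1)^2$. If $R^{2^{1-j}}<C_2$, which includes the case $j=\infty$, the claim follows from Lemma 4(i). Otherwise we show by induction that
$$n_i\le C_2\,256^{\,j-i}R^{\,2-2^{1-i}}. \tag{15}$$
This holds for $i=0$. The right side of (15) is at most $R^2$, because
$$R^{2^{1-i}}\ge C_2^{\,2^{j-i}}\ge C_2\,256^{\,j-i}.$$
Hence (15) at $i-1$ implies $n_{i-1}\le R\sqrt{n_{i-1}}$. It follows that
$$n_i\le2C_116^{\,j-i}R\sqrt{n_{i-1}}\le32C_1\sqrt{C_2}\;256^{\,j-i}R^{\,2-2^{1-i}},$$
which is (15) at $i$. Theorem 1 and the case $i=j$ prove the claim.

*Upper bound.* Let $j<\infty$, $R\ge1$ and $0<\gamma\le R^{1-2^{1-j}}$. We first construct a scheme with precision $R\gamma/4$, rate at most $CR$, and at most $CRe^{C\gamma}$ sensors. Define the increasing targets
$$J_i=4^{-(j-i+1)}R^2(\gamma/R)^{2^{j-i}},\qquad i=1,\dots,j.$$
They satisfy
$$J_1\le R,\qquad J_j=R\gamma/4,\qquad J_i/\sqrt{J_{i-1}}=2^{-(j-i)}R,\qquad\sqrt{J_{i-1}}\le\gamma/4.$$

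Let $i_0$ be the last index with $J_{i_0}\le R$. The first round reaches precision $R\ge J_{i_0}$, with rate $CR$ and $CR$ sensors. If $i_0<j$, then $\sqrt{J_{i_0}}\ge J_{i_0+1}/R>1$, so Lemma 2 applies for $i=i_0+1,\dots,j$. Step $i$ uses rate at most $C2^{-(j-i)}R$ and at most $C2^{-(j-i)}Re^{C\gamma}$ sensors. Summing over $i$ completes the construction.

Now take $\gamma=\min\{R^{1-2^{1-j}},L\}$, and apply the construction to $(cR,c\gamma)$ for a small constant $c$. The rate is at most $R$. The number of sensors is at most $Re^L/2=K$, and the precision is $c^2R\gamma/4$. If $cR<1$, the bound $D_j\le1$ suffices. For $j=\infty$, use a finite $j$ with $R^{2^{1-j}}\le2$. ∎

## Appendix I: Proof of Theorem 5

Put $b^2=\mathrm{SNR}$ and $L=\log(2K/R)$, so that $L=(1+o(1))\log(K/R)$. Here $U$ is exponential with mean $2b^2$. Thus $\mathsf Ee^{\theta S}=1/(1-b^2\theta^2)$, and $S$ is Laplace with scale $b$. The lower bound follows from Lemma 4(ii), applied with $b'>b$, by letting $b'\downarrow b$.

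For the upper bound, fix $\epsilon\in(0,1/4)$. Run the scheme of Appendix H for $j-1$ rounds, with rate $\epsilon R$ and half of the sensors. It reaches precision
$$J\ge c_\epsilon\min\{R^{\,2-2^{2-j}},\,RL\}.$$
The hypotheses imply that $J/L^2\to\infty$.

In the last round, set $d=bL$. A sensor sends the sign of $V-\hat xU$ if $|V-\hat xU|>d$. Given $\Delta$, this statistic has moment generating function $1/(1-2b^2\Delta\theta-b^2\theta^2)$. It is therefore asymmetric Laplace. With $r=(\Delta^2+b^{-2})^{1/2}$,
$$p(\Delta)=\frac{r+\Delta}{2r}\,e^{-(r-\Delta)d},\qquad(\log p)'=\Big(1-\frac\Delta r\Big)\Big(d+\frac1r\Big).$$
Hence $p(0)=e^{-L}/2=R/(4K)$. For large $d$ we have $cd\le(\log p)'\le3d$ on $[-1,1]$.

Choose $K'$ so that $n=K'p(0)=(1+o(1))(1-2\epsilon)R/(2L)$. Then $n\to\infty$ and $K'=O(K/L)$, so enough sensors remain. Since $J/d^2\to\infty$, we have $\mathsf Ee^{3d|\Delta|}\to1$. By Lemma 1, this round has rate at most $(1+o(1))(1-2\epsilon)R$. The total rate is therefore eventually below $R$.

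Both $d\Delta$ and, by Lemma 1, $d(\hat\Delta-\Delta)$ tend to zero in probability. Choose $\eta\to0$ so slowly that the event
$$\mathcal A=\{|\Delta|\le\eta/d,\ |\hat\Delta|\le\eta/d\}$$
has probability tending to one. On $[-\eta/d,\eta/d]$ we have $\psi'=(1+o(1))2nd$ uniformly, and on $\mathcal A$ we have $\psi(\hat\Delta)=Z$. Moreover,
$$\mathsf E(Z-\psi(\Delta))^2\le2n\,\mathsf Ee^{3d|\Delta|}=(1+o(1))2n.$$
It follows that
$$\mathsf E[(\hat\Delta-\Delta)^2\mathbf 1_{\mathcal A}]\le\frac{1+o(1)}{2nd^2}.$$

Lemma 1 gives $\mathsf E(\hat\Delta-\Delta)^4\le C/(nd^2)^2$. By Cauchy–Schwarz, the complement of $\mathcal A$ contributes $o(1/(nd^2))$. The MSE is thus at most
$$\frac{1+o(1)}{2nd^2}=\frac{1+o(1)}{(1-2\epsilon)\,b^2RL}.$$
Letting $\epsilon\to0$ completes the proof. ∎
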